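\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\te}[1]{\textnormal{#1}}
\newcommand{\ZD}{\textnormal{ZD}}
\newcommand{\Id}{\textnormal{Id}}

\title{\bf Intrinsic zonoid depth for Hermitian positive definite matrices: a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Data depths rank covariance and spectral density matrices from central to outlying. The main theorem of Chau, Ombao and von Sachs (2017) states that the intrinsic zonoid depth for $(d\times d)$ Hermitian positive definite matrices is congruence invariant, is maximal only at the intrinsic mean, is monotone along geodesics leaving the mean, and vanishes at infinity. First, we give a short proof of every assertion except monotonicity, under the original hypotheses. Invariance is immediate, and the rest follows from one Cantelli-type inequality. Second, we show that the theorem cannot be proved at full strength, because it is false. Monotonicity holds for $d=1$ and for commuting data, but for every $d\geq 2$ it fails for a sample of three matrices, and also for a smooth positive density. Third, the same short argument proves the complete statement for two modifications of the depth. We also treat the companion theorem on the geodesic distance depth.
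\end{abstract}

\section{Introduction} \label{sec:1}
When each subject or trial in a study produces a covariance matrix, the sample lies in the space of Hermitian positive definite (HPD) matrices. A data depth orders such a sample by centrality. In a Euclidean space, the usual requirements on a depth are the four axioms of \citet{ZS00}, and the zonoid depth of \citet{KM97} is a standard example centered at the mean.

\citet{COvS17} transfer the axioms to the manifold of HPD matrices with the affine-invariant metric, as properties \textbf{P.1}--\textbf{P.4} recalled in Section \ref{sec:3.1}. Their main result (Theorem 3.1 there) and its companion (Theorem 3.6 there) are the following statements.
\begin{itemize}
\item[(Z)] For every distribution with a finite second moment, the intrinsic zonoid depth satisfies \textbf{P.1}--\textbf{P.4}, and the intrinsic mean is its only deepest point.
\item[(G)] For every distribution with a finite first moment, the geodesic distance depth satisfies \textbf{P.1}--\textbf{P.4}, and the intrinsic median is its only deepest point.
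\end{itemize}
The original argument for (Z), the only one we know of, relies on the trimmed regions of the depth being compact and geodesically convex. Convexity is asserted without proof. Boundedness is inferred from each point of a region lying at a finite distance from the identity, which gives no uniform bound.

We replace these steps by one estimate, eq.(\ref{eq:main}), which places each trimmed region in an explicit ball around the mean. It gives maximality at the mean, uniqueness of the deepest point and vanishing at infinity together, with a sharp bound. It needs no theory of Euclidean zonoids and no topological property of the regions.

The remaining assertion of (Z), the monotonicity property \textbf{P.3}, is \emph{false for every $d\geq2$}. We therefore do not prove (Z) as stated. We prove all of its other assertions in full generality, we prove \textbf{P.3} for simultaneously diagonalizable data, and we prove the whole of (Z) after either of two changes to the definition of the depth. Statement (G) needs only the proviso that the median be unique.

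Several ingredients are classical. Lemma \ref{lem:karcher} is an estimate of \citet[Section 1]{K77}, and the Cauchy--Schwarz step that follows it is the familiar argument behind Cantelli's inequality and mean--variance bounds for tail averages. Convexity of the distance and the resulting criterion for a unique median are also known; see \citet{Y10} or \citet{S23}. Closest to our counterexample is the observation that the weighted means of finitely many points on a curved manifold need not form a convex set; see \citet[Section 2.2]{DVW14}, \citet[Remark 9]{DGW16} and \citet{P16}. To refute \textbf{P.3} one needs more, namely that this set is not star-shaped about the mean, and we are not aware of an earlier counterexample to (Z). For depths of halfspace type, \citet{LP26} show that monotonicity can fail on manifolds, while \citet{JCM26} obtain convex depth regions on Hadamard manifolds by using horoballs.

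Section \ref{sec:2} collects the geometric facts that we use. Section \ref{sec:3} states the results, and Section \ref{sec:4} discusses their consequences. The proofs are in the appendix.

\section{Preliminaries} \label{sec:2}
\subsection{Geometry of HPD matrices}
Let $\mathcal H$ be the real vector space of $(d\times d)$ Hermitian matrices, with Frobenius norm $\Vert\cdot\Vert_F$, and let $\M\subset\mathcal H$ consist of the positive definite ones. Write $a\ast x:=a^*xa$. The affine-invariant metric on $\M$ is $\langle h_1,h_2\rangle_p=\te{Tr}(p^{-1}h_1p^{-1}h_2)$, with norm $\Vert\cdot\Vert_p$ and distance $\delta_R$. We use the following textbook facts; see \citet[Chapter 6]{B07}. The Riemannian exponential and logarithm,
\[
\Exp_p(h)=p^{1/2}\ast\Exp(p^{-1/2}\ast h),\qquad \Log_p(x)=p^{1/2}\ast\Log(p^{-1/2}\ast x),
\]
are mutually inverse diffeomorphisms between $\mathcal H$ and $\M$, and $\delta_R(p,x)=\Vert\Log_p(x)\Vert_p$. In particular, closed balls are compact. The geodesic from $p$ to $x$ is $t\mapsto\Exp_p(t\Log_p(x))$. If $p$ and $x$ are diagonal, these formulas become
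\begin{equation} \label{eq:diag}
\Log_p(x)=p\,(\Log x-\Log p),\qquad \Exp_p(t\Log_p(x))=\Exp\big((1-t)\Log p+t\Log x\big).
\end{equation}
For $a\in\te{GL}(d,\mathbb C)$ the linear map $x\mapsto a\ast x$ is an isometry, so that
\begin{equation} \label{eq:equiv}
\Log_{a\ast p}(a\ast x)=a\ast\Log_p(x).
\end{equation}
Finally, the exponential metric increasing property (\citealp[Theorem 6.1.4]{B07}), moved from the identity to $p$ by a congruence, states that
\begin{equation} \label{eq:emi}
\Vert\Log_p(x)-\Log_p(y)\Vert_p\ \leq\ \delta_R(x,y),\qquad p,x,y\in\M.
\end{equation}

\subsection{Distributions and measures of centrality}
Let $P_k(\M)$ be the set of distributions $\nu$ on $\M$ with $\E_\nu[\delta_R(\Id,X)^k]<\infty$, where $X\sim\nu$.

\paragraph{Intrinsic mean.} For $\nu\in P_2(\M)$, an intrinsic mean $\mu$ is a minimizer over $\M$ of the function $y\mapsto\E_\nu[\delta_R(y,X)^2]$, and we write $\sigma^2$ for the minimum. A minimizer exists because the function is continuous and tends to infinity with $\delta_R(\Id,y)$. The gradient of $\delta_R(\cdot,x)^2$ at $y$ is $-2\Log_y(x)$, which gives the usual equation (\citealp{K77})
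\begin{equation} \label{eq:mean}
\E_\nu[\Log_\mu(X)]=0.
\end{equation}

\begin{lemma} \label{lem:karcher}
If $\rho\in P_1(\M)$ and $\E_\rho[\Log_y(X)]=0$, then $\delta_R(p,y)\leq\Vert\E_\rho[\Log_p(X)]\Vert_p$ for every $p\in\M$.
\end{lemma}
\noindent In particular, eq.(\ref{eq:mean}) has exactly one solution, and the intrinsic mean is unique.

\paragraph{Intrinsic median.} For $\nu\in P_1(\M)$, an intrinsic median is a minimizer over $\M$ of the function $y\mapsto\E_\nu[\delta_R(y,X)]$. This function is convex by the next lemma, in which a \emph{geodesic line} is a nonconstant geodesic defined on all of $\mathbb R$.

\begin{lemma} \label{lem:convex}
The function $\delta_R(\cdot,x)$ is convex along every geodesic line, and strictly convex if the line does not contain $x$. In particular, balls are geodesically convex.
\end{lemma}

\section{Data depth for HPD matrices} \label{sec:3}
\subsection{Depth properties} \label{sec:3.1}
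Following \citet{COvS17}, a bounded function $\te D(\nu,y)\geq0$ is a \emph{proper} depth if it has the four properties below.

\medskip\noindent
\textbf{P.1} \emph{(Congruence invariance)} $\te D(\nu_a,a\ast y)=\te D(\nu,y)$ for all $a\in\te{GL}(d,\mathbb C)$ and $y\in\M$, where $\nu_a$ is the law of $a\ast X$.

\medskip\noindent
\textbf{P.2} \emph{(Maximality at center)} $\te D(\nu,\cdot)$ is maximal at a uniquely determined center $c$ of $\nu$.

\medskip\noindent
\textbf{P.3} \emph{(Monotonicity relative to center)} For every $h\in\mathcal H$, the function $t\mapsto\te D(\nu,\Exp_c(th))$ is non-increasing on $[0,\infty)$.

\medskip\noindent
\textbf{P.4} \emph{(Vanishing at infinity)} $\sup\{\te D(\nu,y):\Vert\Log y\Vert_F\geq M\}\to0$ as $M\to\infty$.

\subsection{Intrinsic zonoid depth} \label{sec:3.2}
For $0<\alpha\leq1$, let $W_\alpha(\nu)$ be the convex set of measurable weights $w:\M\to[0,1/\alpha]$ with $\E_\nu[w(X)]=1$. We use the convention $\sup\emptyset=0$.

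\begin{defn} \emph{(Intrinsic zonoid depth; \citealp[Definition 3.1]{COvS17})}
For $\nu\in P_2(\M)$, the trimmed regions and the depth are
\begin{align*}
D_\alpha(\nu)&:=\{y\in\M:\ \E_\nu[w(X)\Log_y(X)]=0\ \te{ for some } w\in W_\alpha(\nu)\},\\
\ZD(\nu,y)&:=\sup\{\alpha\in(0,1]:\ y\in D_\alpha(\nu)\}.
\end{align*}
\end{defn}

\begin{theorem} \label{thm:zd}
For every $\nu\in P_2(\M)$,
\begin{equation} \label{eq:cantelli}
\ZD(\nu,\mu)=1,\qquad\quad \ZD(\nu,y)\ \leq\ \frac{\sigma^2}{\sigma^2+\delta_R(\mu,y)^2}\quad\te{for } y\neq\mu.
\end{equation}
The depth satisfies \textbf{P.1}, \textbf{P.2} and \textbf{P.4}, and the intrinsic mean $\mu$ is its only deepest point. It also satisfies \textbf{P.3} if $a\ast X$ is almost surely diagonal for some $a\in\te{GL}(d,\mathbb C)$.
\end{theorem}

The last condition holds when $d=1$, and more generally when the matrices in the support of $\nu$ commute. The bound in eq.(\ref{eq:cantelli}) is attained at the atoms of any two-point distribution. The next example shows that \textbf{P.3} cannot be extended to all distributions.

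\begin{example} \label{ex:three}
Fix $0<\beta<1$ and consider
\[
x_0=\begin{pmatrix}e^2&0\\0&1\end{pmatrix},\qquad
x_\pm=\begin{pmatrix}\cosh1&\pm\sinh1\\ \pm\sinh1&\cosh1\end{pmatrix}.
\]
If $d>2$, extend each matrix by an identity block. Let $\nu$ give mass $\beta$ to $x_0$ and mass $(1-\beta)/2$ to each of $x_+$ and $x_-$. For $\beta=1/3$, this is the empirical distribution of three real matrices.
\end{example}

\begin{theorem} \label{thm:counter}
Let $d\geq2$, let $\nu$ be as in Example \ref{ex:three}, and let $\gamma:[0,1]\to\M$ be the geodesic from its intrinsic mean to $x_0$. Then
\[
\ZD(\nu,\gamma(t))=0\quad\te{for } 0<t<1,\qquad\quad \ZD(\nu,\gamma(1))=\beta.
\]
Hence \textbf{P.3} fails, and statement \te{(Z)} is false. Property \textbf{P.3} also fails for some distribution in $P_2(\M)$ with a smooth, everywhere positive density.
\end{theorem}

\begin{remark}
In \citet{COvS17} the minimization defining the mean is written over the support of $\nu$, although the proofs there use eq.(\ref{eq:mean}). Our second counterexample has full support, so (Z) fails under either reading.
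\end{remark}

\subsection{Convexified and tangent zonoid depths} \label{sec:3.3}
Monotonicity can be restored in two ways. One is to impose the convexity that the original argument assumes. The other is to take logarithms at $\mu$ instead of at $y$, a standard linearization in manifold statistics (e.g., \citealp{F04}).

\begin{defn} \emph{(Convexified and tangent zonoid depths)}
For $\nu\in P_2(\M)$, let $C_\alpha(\nu)$ be the smallest geodesically convex set containing $D_\alpha(\nu)$, and let
\[
T_\alpha(\nu):=\big\{\Exp_\mu\big(\E_\nu[w(X)\Log_\mu(X)]\big):\ w\in W_\alpha(\nu)\big\}.
\]
Define $\te{CZD}(\nu,y):=\sup\{\alpha:y\in C_\alpha(\nu)\}$ and $\te{TZD}(\nu,y):=\sup\{\alpha:y\in T_\alpha(\nu)\}$.
\end{defn}

\begin{theorem} \label{thm:repair}
For every $d\geq1$ and every $\nu\in P_2(\M)$, both $\te{CZD}$ and $\te{TZD}$ satisfy \textbf{P.1}--\textbf{P.4} and eq.(\ref{eq:cantelli}), and the intrinsic mean is their only deepest point. Both equal $\ZD$ if $a\ast X$ is almost surely diagonal for some $a\in\te{GL}(d,\mathbb C)$.
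\end{theorem}

\begin{remark}
$\te{TZD}(\nu,y)$ is the Euclidean zonoid depth of $\Log_\mu(y)$ with respect to the law of $\Log_\mu(X)$. It can be computed with the same Euclidean routine as $\ZD$, and the logarithms of the data are needed at one base point only.
\end{remark}

\subsection{Geodesic distance depth} \label{sec:3.4}
\begin{defn} \emph{(Geodesic distance depth; \citealp[Definition 3.2]{COvS17})}
For $\nu\in P_1(\M)$, let $\te{GDD}(\nu,y):=\exp(-\E_\nu[\delta_R(y,X)])$.
\end{defn}

\begin{theorem} \label{thm:gdd}
For every $\nu\in P_1(\M)$, intrinsic medians exist and are exactly the deepest points of $\te{GDD}$. The depth satisfies \textbf{P.1} and \textbf{P.4}, and it satisfies \textbf{P.3} relative to each median. Thus the conclusion of \te{(G)} holds precisely when the median is unique. This is the case whenever $\nu$ is not concentrated on a geodesic line.
\end{theorem}

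\begin{remark}
Uniqueness can fail. If $\nu$ has two atoms of mass $1/2$, then by the triangle inequality every point of the geodesic segment between them is a median.
\end{remark}

\section{Concluding remarks} \label{sec:4}
Apart from invariance, the assertions of (Z) that hold for all distributions are consequences of eq.(\ref{eq:cantelli}). Curvature enters the proof of this bound only through eq.(\ref{eq:emi}), so the proof applies unchanged on any Hadamard manifold.

Example \ref{ex:three} also bears on three further statements of \citet{COvS17}. The depth vanishes at points of the smallest convex set containing the support, contrary to their Lemma 3.2. (The geodesic $\gamma$ lies in this set; see the end of Section \ref{app:three}.) It is discontinuous at the mean, contrary to the first part of their Theorem 3.3. Constant curves turn the example into a counterexample to their Theorem 3.4 on the integrated depth. When monotonicity is needed for a depth centered at the mean, the tangent zonoid depth is a direct substitute.

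\section{Appendix: Proofs}
Inside expectations we abbreviate $w(X)$ to $w$.

\subsection{Proof of Lemma \ref{lem:karcher}}
\begin{proof}
Put $r=\delta_R(p,y)$. Squaring eq.(\ref{eq:emi}), first with base point $p$ and then with base point $y$, gives
\begin{align*}
\delta_R(x,p)^2+r^2-2\langle\Log_p(x),\Log_p(y)\rangle_p&\ \leq\ \delta_R(x,y)^2,\\
\delta_R(x,y)^2+r^2-2\langle\Log_y(x),\Log_y(p)\rangle_y&\ \leq\ \delta_R(x,p)^2.
\end{align*}
Adding these yields $r^2\leq\langle\Log_p(x),\Log_p(y)\rangle_p+\langle\Log_y(x),\Log_y(p)\rangle_y$. On integrating with respect to $\rho$ the last term vanishes, so $r^2\leq r\,\Vert\E_\rho[\Log_p(X)]\Vert_p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:convex}}
\begin{proof}
Write two distinct points of the line as $\Exp_z(\pm h)$, where $z$ is their midpoint and $h\neq0$. With $v=\Log_z(x)$, eq.(\ref{eq:emi}) gives
\[
\delta_R(\Exp_z(h),x)+\delta_R(\Exp_z(-h),x)\ \geq\ \Vert v-h\Vert_z+\Vert v+h\Vert_z\ \geq\ 2\Vert v\Vert_z\ =\ 2\delta_R(z,x).
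\]
The second inequality is strict unless $v\in\mathbb Rh$, that is, unless $x$ lies on the line. For continuous functions, (strict) midpoint convexity implies (strict) convexity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zd}}
\begin{proof}
\textbf{P.1} The map $w\mapsto w(a^{-1}\ast\cdot)$ is a bijection from $W_\alpha(\nu)$ to $W_\alpha(\nu_a)$, and by eq.(\ref{eq:equiv}),
\begin{equation} \label{eq:p1}
\E_\nu[w\Log_{a\ast y}(a\ast X)]=a\ast\E_\nu[w\Log_y(X)].
\end{equation}
Hence $D_\alpha(\nu_a)=a\ast D_\alpha(\nu)$.

\medskip\noindent
\textbf{P.2} and \textbf{P.4} By eq.(\ref{eq:mean}), the weight $w=1$ gives $\ZD(\nu,\mu)=1$. Let $y\in D_\alpha(\nu)$, with weight $w$. Since $w^2\leq w/\alpha$, we have $\E_\nu[(w-1)^2]\leq1/\alpha-1$. Apply in turn Lemma \ref{lem:karcher} with $\rho=w\nu$, eq.(\ref{eq:mean}) and the Cauchy--Schwarz inequality:
\begin{equation} \label{eq:main}
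\delta_R(\mu,y)\ \leq\ \big\Vert\E_\nu[w\Log_\mu(X)]\big\Vert_\mu\ =\ \big\Vert\E_\nu[(w-1)\Log_\mu(X)]\big\Vert_\mu\ \leq\ \sigma\sqrt{1/\alpha-1}.
\end{equation}
Solving for $\alpha$ gives eq.(\ref{eq:cantelli}). The bound there is less than $1$ for $y\neq\mu$, so $\mu$ is the only deepest point. It also gives \textbf{P.4}, because $\delta_R(\mu,y)\geq\Vert\Log y\Vert_F-\Vert\Log\mu\Vert_F$.

\medskip\noindent
\textbf{P.3} By \textbf{P.1} we may assume that $X$ is diagonal. By eq.(\ref{eq:diag}), the matrix $y=\Exp(\E_\nu[w\Log X])$ solves $\E_\nu[w\Log_y(X)]=0$, and by Lemma \ref{lem:karcher} there is no other solution. Therefore
\begin{equation} \label{eq:flat}
D_\alpha(\nu)=\big\{\Exp(\E_\nu[w\Log X]):\ w\in W_\alpha(\nu)\big\}.
\end{equation}
This set contains $\mu$, and it is geodesically convex by eq.(\ref{eq:diag}) and the convexity of $W_\alpha(\nu)$. So if it contains $\Exp_\mu(t_2h)$, it contains $\Exp_\mu(t_1h)$ for $0\leq t_1\leq t_2$, which proves \textbf{P.3}.
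\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}
\subsubsection{Three matrices} \label{app:three}
\begin{proof}
An identity block adds only a zero block to each logarithm below, so we may take $d=2$. Put
\[
H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad y=y(s,u)=\Exp(sH+u\,\Id),
\]
so that $x_0=y(1,1)$. A point has positive depth if and only if some convex combination of the logarithms of $x_0,x_+,x_-$ at that point is zero.

\medskip\noindent
\textbf{The logarithms.} Define $r=r(s)\geq1$ by $\cosh r=\cosh1\cosh s$. Then $r'\sinh r=\cosh1\sinh s$. Put $g=rr'$. Direct multiplication gives
\[
y^{-1/2}\ast x_\pm=e^{-u}z_\pm,\qquad z_\pm=(\cosh r)\,\Id-(\cosh1\sinh s)\,H\pm(\sinh1)\,J.
\]
The matrix $z_\pm$ has determinant $1$ and trace $2\cosh r$, so its eigenvalues are $e^{r}$ and $e^{-r}$. Hence $\Log z_\pm=\frac{r}{\sinh r}\big(z_\pm-(\cosh r)\Id\big)$, and
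\[
\Log(y^{-1/2}\ast x_\pm)=-u\,\Id-g(s)H\pm\frac{r\sinh1}{\sinh r}J,\qquad
\Log(y^{-1/2}\ast x_0)=(1-u)\,\Id+(1-s)H.
\]
Comparing the coefficients of $J$, $\Id$ and $H$, a convex combination with coefficients $\lambda_+,\lambda_-,\lambda_0$ vanishes if and only if
\begin{equation} \label{eq:system}
\lambda_+=\lambda_-,\qquad\lambda_0=u,\qquad u(1-s)=(1-u)\,g(s).
\end{equation}
For $u<1$, the last equation is equivalent to
\begin{equation} \label{eq:curve}
1+g(s)-s\ =\ \frac{1-s}{1-u}.
\end{equation}

\noindent
\textbf{The endpoints.} Since $g(0)=0<g(1)$, there is an $s_0\in(0,1)$ with $\beta(1-s_0)=(1-\beta)g(s_0)$. By eq.(\ref{eq:system}), $y(s_0,\beta)$ solves eq.(\ref{eq:mean}), so it is the mean $\mu$. At $x_0=y(1,1)$, the only solution of eq.(\ref{eq:system}) is $\lambda_0=1$. This corresponds to $w(x_0)=1/\beta$, so $\ZD(\nu,x_0)=\beta$.

\medskip\noindent
\textbf{The points in between.} By eq.(\ref{eq:diag}), $\gamma$ is the straight segment from $(s_0,\beta)$ to $(1,1)$ in the coordinates $(s,u)$. For $0\leq t<1$ the right-hand side of eq.(\ref{eq:curve}) is constant along this segment, while $s$ increases strictly. We claim that the left-hand side is strictly increasing in $s$. Differentiating $r'\sinh r=\cosh1\sinh s$ gives $r''=(1-r'^2)\coth r$, and therefore
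\[
g'-1\ =\ (r\coth r-1)(1-r'^2)\ =\ (r\coth r-1)\,\frac{\sinh^21}{\sinh^2r}\ >\ 0.
\]
Thus eq.(\ref{eq:curve}), which holds at $t=0$, fails for $0<t<1$, and $\ZD(\nu,\gamma(t))=0$ there.
\end{proof}

For the remark on convex hulls in Section \ref{sec:4}, let $K$ be any geodesically convex set containing $x_0,x_+,x_-$. We check that $\mu\in K$, so that $\gamma$ lies in $K$. Let $L$ be the span of $\Log_\mu(K)$. Weighted means lie in the closure of $K$ (\citealp{K77}), and a convex set has the same relative interior as its closure, which is a totally geodesic submanifold with boundary. If $\mu$ were a boundary point, a nonzero linear functional on $L$ would be nonnegative on $\Log_\mu(K)$, and by eq.(\ref{eq:mean}) it would vanish on the three logarithms. This places $\mu$ in the closure only, so in general the statement about $\gamma$ should be read for the \emph{closed} convex hull. For the hull itself a direct argument is available. The set $K$ contains the midpoint $\Id$ of $x_+$ and $x_-$, hence the geodesic $y(s,s)$, $0\leq s\leq1$, from $\Id$ to $x_0$. For $0<s<1$ we have $g(s)>s$, so eq.(\ref{eq:curve}) fails and $y(s,s)\in K$ has depth zero. This last argument is all that the remark requires.

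\subsubsection{A smooth positive density}
\begin{proof}
Keep $\nu$, $\mu$ and $\gamma$ as above, for any $d\geq2$. Let $G$ be a standard Gaussian element of $\mathcal H$, independent of $X\sim\nu$. For $0<\epsilon\leq1$, let $\nu_\epsilon$ be the law of $X_\epsilon=X^{1/2}\ast\Exp(\epsilon G)$. It is a mixture of three images of a Gaussian law under diffeomorphisms $\mathcal H\to\M$, so it has a smooth positive density. Since $\delta_R(X,X_\epsilon)=\epsilon\Vert G\Vert_F$, it belongs to $P_2(\M)$.

The component $\rho_\epsilon$ corresponding to $X=x_0$ satisfies $\int\Log_{x_0}(x)\,\rho_\epsilon(dx)=0$ and $\beta\rho_\epsilon\leq\nu_\epsilon$. The weight $d\rho_\epsilon/d\nu_\epsilon$ therefore shows that $\ZD(\nu_\epsilon,x_0)\geq\beta$.

Let $\mu_\epsilon$ be the mean of $\nu_\epsilon$. By Lemma \ref{lem:karcher}, eq.(\ref{eq:mean}) and eq.(\ref{eq:emi}),
\[
\delta_R(\mu,\mu_\epsilon)\ \leq\ \big\Vert\E[\Log_\mu(X_\epsilon)-\Log_\mu(X)]\big\Vert_\mu\ \leq\ \epsilon\,\E\Vert G\Vert_F.
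\]
So the midpoint $m_\epsilon$ of $\mu_\epsilon$ and $x_0$ stays bounded and tends to $m=\gamma(1/2)$ as $\epsilon\to0$. Because $\ZD(\nu,m)=0$, zero is not in the convex hull of the three values of $\Log_m(X)$. Hence there is a linear functional $\ell$ on $\mathcal H$ with $\ell(\Log_m(X))\geq1$ almost surely. If $m_\epsilon\in D_\alpha(\nu_\epsilon)$ with weight $w$, then
\[
1\ \leq\ \E\big[w(X_\epsilon)\,\ell\big(\Log_m(X)-\Log_{m_\epsilon}(X_\epsilon)\big)\big]\ \leq\ \frac1\alpha\,\E\big|\ell\big(\Log_m(X)-\Log_{m_\epsilon}(X_\epsilon)\big)\big|.
\]
The last expectation is thus an upper bound for $\ZD(\nu_\epsilon,m_\epsilon)$. Its integrand tends to zero and is at most a constant multiple of $1+\Vert G\Vert_F$, so the expectation tends to zero by dominated convergence. For small $\epsilon$ we obtain $\ZD(\nu_\epsilon,m_\epsilon)<\beta\leq\ZD(\nu_\epsilon,x_0)$, which violates \textbf{P.3}.
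\end{proof}

\subsection{Proof of Theorem \ref{thm:repair}}
\begin{proof}
Let $R_\alpha$ stand for $C_\alpha$ or $T_\alpha$.

\medskip\noindent
\textbf{P.1} A congruence maps $D_\alpha(\nu)$ to $D_\alpha(\nu_a)$, geodesics to geodesics, and the mean of $\nu$ to the mean of $\nu_a$. Together with eq.(\ref{eq:equiv}) and eq.(\ref{eq:p1}) at $y=\mu$, this gives $R_\alpha(\nu_a)=a\ast R_\alpha(\nu)$.

\medskip\noindent
\textbf{P.2} and \textbf{P.4} The region $R_\alpha(\nu)$ contains $\mu$ and lies in the closed ball of radius $\sigma\sqrt{1/\alpha-1}$ around $\mu$. For $C_\alpha$, this follows from eq.(\ref{eq:main}) and the convexity of balls. For $T_\alpha$, it is eq.(\ref{eq:main}) read from its second term onward. Eq.(\ref{eq:cantelli}) and its consequences follow as before.

\medskip\noindent
\textbf{P.3} It suffices to show that $R_\alpha(\nu)$ contains the geodesic from $\mu$ to each of its points. For $C_\alpha$ this holds by convexity. For $T_\alpha$, replace $w$ by $1-t+tw\in W_\alpha(\nu)$, where $0\leq t\leq1$. By eq.(\ref{eq:mean}), this multiplies $\E_\nu[w\Log_\mu(X)]$ by $t$.

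\medskip\noindent
Finally, let $X$ be diagonal. The set in eq.(\ref{eq:flat}) is geodesically convex, so it equals $C_\alpha(\nu)$. It equals $T_\alpha(\nu)$ by eq.(\ref{eq:diag}), as $\mu$ is diagonal. The case of diagonal $a\ast X$ follows by \textbf{P.1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gdd}}
\begin{proof}
As in \citet{COvS17}, the argument rests on the convexity of $F(y)=\E_\nu[\delta_R(y,X)]$, which here comes from Lemma \ref{lem:convex}.

\medskip\noindent
\textbf{P.1} and \textbf{P.4} Congruences are isometries, and $F(y)\geq\Vert\Log y\Vert_F-F(\Id)$ by the triangle inequality.

\medskip\noindent
\textbf{P.2} and \textbf{P.3} The function $F$ is $1$-Lipschitz, so by the last bound it attains its minimum. Its minimizers are the medians, and they are the maximizers of $\te{GDD}=e^{-F}$. Being convex, $F$ is non-decreasing along every geodesic that starts at a minimizer. If $\nu$ is not concentrated on a geodesic line, then $F$ is strictly convex along every such line by Lemma \ref{lem:convex}, so the minimizer is unique.
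\end{proof}

\end{document}
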